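# Limits of linear programming for time-optimal five-axis velocity planning: grid resonance and jerk linearization

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, the accuracy of the two linear programs of Fan, Gao, Lee, Zhang and Zhang for five-axis velocity planning is determined. The first program, for confined acceleration, was stated to converge to the optimal feedrate as the uniform grid is refined. This is shown to be false. For regular $C^2$ splines whose axis reversals are simple, distinct and away from the knots, all limit points of its solutions are found. They depend on rational approximations to the reversal parameters. In an explicit family of cubics, the program converges exactly when a translation parameter is a rational number with odd denominator. With $m$ reversals, the worst limiting loss in machining time is a factor $\Theta(\sqrt m)$. Deleting one constraint per reversal restores convergence. The second program replaces the jerk constraints by tangent lines. Its loss is unbounded for every objective and every fixed number of relinearizations. Against a feasible profile within a pointwise factor $K$ of the acceleration-limited one, the best point of its feasible set loses a factor $\Theta(K^{1/4})$ in the worst case. Choosing other tangent points from the acceleration-limited profile, $K$ and the machine limits improves this to $\Theta(K^{1/6})$, and no further.

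**Keywords** Velocity planning · Linear programming · Axis reversal · Diophantine approximation · Jerk constraint · Lower bound

## 1 Introduction

A velocity planner for CNC machining should return a feedrate that respects the machine limits and is nearly as fast as possible. Fan et al. [1] proposed two linear programs for this purpose, one for confined feedrate, chord error and acceleration, and one that adds confined jerk. Their Theorem 3.2 states that the first approximates the optimum on all sufficiently fine grids. The second is supported by simulation.

The related methods fall into three classes: phase plane methods [2, 3], discretizations of the acceleration-limited problem [4–7], and methods for the jerk-limited problem [8–13].

In the phase plane methods, a point where an axis velocity changes sign is singular and needs separate treatment [3].

In the discretization methods, the squared speed makes the problem convex [4], and suitable schemes are solved in linear time [5, 6]. Spasojevic et al. [7] proved convergence for a collocation scheme. These results do not cover the scheme of [1], which differences the squared axis velocity against the axis position.

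In the jerk-limited methods, the constraint is often linearized once at the acceleration-limited solution [1, 8], or repeatedly [9, 10]. For instance, Dio et al. [11] use three rounds started from that solution. Convex relaxation [12] and the direct solver of Chen and Ding [13] avoid linearization. Linearization is known to be suboptimal [13], but we know of no worst-case analysis of it.

In this paper, the first program is analyzed for regular $C^2$ splines with simple, distinct reversals away from the knots. When a reversal lies within $O(N^{-2})$ of the midpoint of one of the $N$ cells, the program can impose a speed limit that the machine does not have. We call this resonance. Theorem 3.3 computes the false limit exactly, and Theorem 3.5 gives a convergence criterion that is necessary and sufficient outside a null set of reversal positions. The program diverges for almost every path in an open set of planar cubics (Corollary 3.6), and the loss is not bounded by any constant (Theorem 3.7). So Theorem 3.2 of [1] fails even up to a constant factor. A small correction makes it true (Theorem 3.9).

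In the case of confined jerk, no fixed number of rounds started from the acceleration-limited solution gives a bounded ratio, even on paths where the jerk bounds hardly change the optimal time (Theorem 4.3). The sharp exponents for one round follow from Proposition 4.1 and Theorem 4.4. These bounds are proved for the discretization of [1] and do not involve resonance.

Section 2 fixes the constraints. Sections 3 and 4 treat confined acceleration and confined jerk. Section 5 gives an example with the machine parameters of [1], and Section 6 concludes.

## 2 Constraints and assumptions

### 2.1 The continuous problem

The tool path is $\eta(u)=(x,y,z,a,c)$, $u\in[0,1]$, and $\tau,\nu$ denote axes. Primes denote derivatives in $u$. With $q=\dot u^2$, the acceleration of axis $\tau$ is

$$a_\tau[q]=\tau''q+\tfrac12\tau'q',\qquad\text{so that}\qquad (q\tau'^2)'=2\tau' a_\tau[q].\tag{1}$$

The feedrate bound $V$ and the chord error bound together take the form $q\le h(u)$ [1, Eqs. 12 and 15]. A *reversal* of $\tau$ is a point $w\in(0,1)$ where $\tau'$ changes sign. We assume throughout:

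**(H)** The path is a $C^2$ piecewise polynomial with $\eta'\ne0$, and $h$ is positive and Lipschitz. Each reversal $w$ of an axis $\tau$ has $\tau''(w)\neq0$, is not a knot, and is not a reversal of another axis.

The condition on $h$ holds whenever the tool tip path in the workpiece frame is regular.

Let $F$ be the set of Lipschitz functions $q$ with $q(0)=q(1)=0$, $0\le q\le h$, and $|a_\tau[q]|\le A_\tau$ almost everywhere for each axis. The machining time is $T(q)=\int_0^1q^{-1/2}du$.

Since $\eta'\ne0$, the members of $F$ have a common Lipschitz constant. The set $F$ is closed under pointwise maxima and uniform limits, so it has a greatest element $q^o$, the optimal profile (see [1, 7]). A greatest element also exists after adding finitely many bounds $q(w)\le b_w$. If all $b_w>0$, it dominates a positive multiple of $\min(u,1-u)$.

At a reversal $w$ of $\tau$, letting $u\to w$ in the acceleration constraint gives

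$$|\tau''(w)|\,q(w)\le A_\tau\qquad(q\in F).\tag{2}$$

### 2.2 The linear program

Let $\Delta=1/N$ and $u_i=i\Delta$. The first program of [1] maximizes $\sum q_i$ subject to $q_0=q_N=0$, $0\le q_i\le h(u_i)$, and the *rows*

$$\left|q_{i+1}\tau_{i+1}'^2-q_i\tau_i'^2\right|\le 2A_\tau|\tau_{i+1}-\tau_i|.\tag{3}$$

Each row is preserved under componentwise maxima. Hence the solution $q^N$ is the greatest feasible vector; this part of the argument in [1] is correct. The discrete machining time is $T_N(q)=\Delta\sum_{i=1}^{N-1}q_i^{-1/2}$.

An affine change of parameter leaves the constraints and times unchanged, so our examples use any convenient interval, with $\Delta$ the cell length. Constants $C$ and $O(\cdot)$ may depend on the path and the machine, but not on $N$.

## 3 Convergence under acceleration constraints

In this section, all limit points of $q^N$ are determined.

### 3.1 The discrete constraints near a reversal

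For large $N$, an axis is monotone on every cell that does not contain one of its reversals. Such cells cause no difficulty.

**Lemma 3.1**

1. *If $q\in F$, its nodal values satisfy every row (3) whose axis is monotone on the cell.*
2. *Let $N$ be large. Suppose $(q_i)$ satisfies these rows, $q_0=q_N=0$ and $0\le q_i\le h(u_i)$. Then its piecewise linear interpolant $\hat q$ satisfies $\hat q/(1+C\Delta)\in F$.*

*Proof* Part 1 follows by integrating (1) over the cell.

For part 2, on each cell some axis has $|\tau'|$ bounded below by a positive constant. Its row gives $|q_{i+1}-q_i|\le C\Delta$. Since second derivatives of the path are Lipschitz, each $a_\tau[\hat q]$ varies by $O(\Delta)$ within a cell.

If $\tau$ is constant on the cell, then $a_\tau[\hat q]=0$. If it is monotone and not constant, then by (1) its row says that the mean of $a_\tau[\hat q]$ with weight $|\tau'|$ has modulus at most $A_\tau$. Hence $|a_\tau[\hat q]|\le A_\tau+C\Delta$ there.

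If the cell contains a reversal $w$ of $\tau$, then $\tau'=O(\Delta)$ on it and on the next cell. So $a_\tau[\hat q]=\tau''(w)\hat q(w)+O(\Delta)$ on both, and the bound on the next cell carries over. Finally, $\hat q\le h+C\Delta$ and $\min h>0$. □

Now fix a reversal $w$ of $\tau$. Put $\kappa=\tau''(w)$, $\mu=\tau'''(w)$, $i=\lfloor Nw\rfloor$, and

$$\theta_N(w)=N\left(i+\tfrac12-Nw\right),\qquad \zeta_N(w)=N^3(\tau_{i+1}-\tau_i).$$

The midpoint of the cell containing $w$ is $\bar u=w+\theta_N\Delta^2$.

**Lemma 3.2** *We have $\zeta_N=\kappa\theta_N(1+O(\Delta))+\mu/24+O(\Delta)$. With $\gamma=N(q_{i+1}-q_i)$, the row of $\tau$ on this cell is*

$$|\alpha_N\gamma+(2\kappa\zeta_N+e_N)q_i|\le2A_\tau|\zeta_N|,\tag{4}$$

*where $\alpha_N$ and $e_N$ are bounded. Along any sequence on which $\zeta_N$ is bounded, $\alpha_N\to\kappa^2/4$ and $e_N\to\kappa\mu/6$.*

*Proof* The first claim follows from

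$$\tau_{i+1}-\tau_i=\Delta\tau'(\bar u)+\Delta^3\tau'''(\bar u)/24+O(\Delta^5)$$

and $\tau'(\bar u)=\kappa\theta_N\Delta^2(1+O(\Delta))$.

Multiplying (3) by $N^3$ gives (4) with

$$\alpha_N=N^2\tau_{i+1}'^2,\qquad e_N=2N^3\int_{u_i}^{u_{i+1}}\tau'(\tau''-\kappa)\,du.$$

Both $\tau'$ and $\tau''-\kappa$ are $O(\Delta)$ on the cell, so these quantities are bounded. If $\zeta_N$ is bounded, the cell is centered at $w+O(\Delta^2)$. Then $N\tau'_{i+1}\to\kappa/2$, and $e_N=2N^3\int_{-\Delta/2}^{\Delta/2}\kappa\mu s^2ds+o(1)\to\kappa\mu/6$. □

### 3.2 The limit points

For real $\zeta$, consider the pairs $(r,\gamma)$ with $0\le r\le h(w)$ and

$$\left|\frac{\kappa^2}{4}\gamma+\left(2\kappa\zeta+\frac{\kappa\mu}{6}\right)r\right|\le2A_\tau|\zeta|,\tag{5}$$

$$\left|\nu''(w)r+\tfrac12\nu'(w)\gamma\right|\le A_\nu\qquad(\nu\ne\tau).\tag{6}$$

They form a compact convex set containing the origin. Let $b_w(\zeta)$ be the largest $r$ in this set, and put $b_w(\pm\infty)=h(w)$.

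For $\zeta=0$, (5) forces $\gamma=-2\mu r/(3\kappa)$. Therefore

$$b_w(0)=\min\left\{h(w),\ \min_{\nu\neq\tau}\frac{A_\nu}{|\nu''(w)-\mu\nu'(w)/(3\kappa)|}\right\}.\tag{7}$$

The same $\gamma$ satisfies (5) for every $\zeta$ as long as $|\kappa|r\le A_\tau$. Hence

$$b_w(\zeta)\ge\min\{b_w(0),A_\tau/|\kappa|\}>0.\tag{8}$$

**Theorem 3.3** *Assume (H). Let $N\to\infty$ along a sequence on which $\zeta_N(w)\to\zeta(w)\in[-\infty,\infty]$ for every reversal $w$. Let $q^\zeta$ be the greatest element of $F$ with $q(w)\le b_w(\zeta(w))$ for all $w$. Then, along this sequence,*

$$\max_i|q^N_i-q^\zeta(u_i)|\to0,\qquad T_N(q^N)\to T(q^\zeta).$$

*Proof* We first bound $q^N$ from above. By Lemma 3.1, any subsequence has a further subsequence on which $\hat q^N$ converges uniformly to some $q\in F$ and the slopes on the reversal cells converge. Let $\gamma$ be the limiting slope at a reversal $w$ with finite $\zeta(w)$. Passing to the limit in (4) gives (5) with $r=q(w)$. The bound $|a_\nu[\hat q^N]|\le(1+C\Delta)A_\nu$ gives (6). Thus $q(w)\le b_w(\zeta(w))$, and so $q\le q^\zeta$.

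For the lower bound, fix $\varepsilon\in(0,1/2)$ and put $f=(1-\varepsilon)q^\zeta$. We construct a feasible vector $q_i=\lambda_if(u_i)$ from left to right. The factor $\lambda_i$ starts at 1, changes only across reversal cells with finite $\zeta$, and remains $1+O(\Delta)$. For large $N$ each $\lambda_i f$ lies in $F$. So the bounds $q_i\le h(u_i)$ hold, and by Lemma 3.1 so do all rows of monotone axes on cells where the factor does not change.

At a reversal with infinite $\zeta$, the slope $\gamma$ is bounded, and $|\kappa|q_i\le(1-\varepsilon)A_\tau+o(1)$ by (2). Dividing (4) by $|\zeta_N|$ shows that it holds for large $N$.

At a reversal with finite $\zeta$, convexity gives a solution $(q^\zeta(w),\gamma_0)$ of (5) and (6). Put $(r,\gamma)=(1-\varepsilon)(q^\zeta(w),\gamma_0)$. Choose $t\in[-1,1]$ with

$$\frac{\kappa^2}4\gamma+\left(2\kappa\zeta+\frac{\kappa\mu}6\right)r=2A_\tau\zeta t,$$

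and define $\gamma_N$ by

$$\alpha_N\gamma_N+(2\kappa\zeta_N+e_N)q_i=2A_\tau\zeta_Nt.$$

Set $q_{i+1}=q_i+\Delta\gamma_N$. Then (4) holds exactly. Since $q_i\to r$, we have $\gamma_N\to\gamma$.

Every other axis $\nu$ is monotone on this cell. Its acceleration under the linear interpolant has modulus at most $(1-\varepsilon)A_\nu+o(1)$, so its row holds by (1). Since $f(w)>0$, the new factor $q_{i+1}/f(u_{i+1})$ is again $1+O(\Delta)$.

The constructed vector is feasible, so $q_i^N\ge(1-2\varepsilon)q^\zeta(u_i)$ for all $i$ when $N$ is large. This proves uniform convergence. It also bounds $q^N_i$ below by a fixed multiple of $\min(u_i,1-u_i)$. The nodes within distance $\delta$ of an endpoint therefore contribute $O(\sqrt\delta)$ to $T_N$, and the times converge. □

Every sequence of grids has a subsequence of this kind, so the theorem describes all limit points.

### 3.3 A criterion for convergence

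Which limits occur is an arithmetic question. The next lemma is classical in substance. Scott [14] proved a sharper form of part 1, and the density argument in part 2 goes back to Cassels [15]. Rational numbers are taken in lowest terms.

**Lemma 3.4**

1. *If $w$ is rational with odd denominator, then $|\theta_N(w)|\to\infty$. For every other $w$, $|\theta_N(w)|\le1/2$ for infinitely many $N$.*
2. *There is a set $G\subset(0,1)$ of full measure such that, for $w\in G$, every real number is a limit point of $\theta_N(w)$.*
3. *For finitely many points $w$, there is a sequence of $N$ along which all $|\theta_N(w)|\to\infty$. If no $w$ is rational with even denominator, this sequence can be chosen with density one.*

*Proof* For an odd denominator $D$, we have $|\theta_N|\ge N/(2D)$. For an even denominator $D$, we have $\theta_N=0$ at the odd multiples of $D/2$.

For irrational $w$, two consecutive convergents $(X_j,Y_j)$ and $(X_{j+1},Y_{j+1})$ form a basis of $\mathbb Z^2$. Hence one of them, or their sum, is a pair $(X,Y)$ with $X$ odd and $Y$ even. The two errors $Y_jw-X_j$ and $Y_{j+1}w-X_{j+1}$ have opposite signs and moduli below $1/Y_{j+1}$. So $Y|Yw-X|<2$. For large $j$ and $N=Y/2$, this gives $\theta_N=Y(X-Yw)/4$, and part 1 follows.

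For part 2, fix an open interval $U$ with rational endpoints and an integer $N_0$. Let $E$ be the set of irrational $w$ with $\theta_N(w)\notin U$ for all $N\ge N_0$. Suppose $E$ has positive measure, and take a Lebesgue density point $w\in E$.

By part 1, infinitely many grids have a midpoint $\bar u$ within $N^{-2}/2$ of $w$. The interval $\bar u-N^{-2}U$ has length $|U|N^{-2}$ and lies within $O(N^{-2})$ of $w$. For large $N$, all its points have $\theta_N\in U$, so it misses $E$. This contradicts the choice of $w$. Let $G$ consist of the irrationals outside all these countably many null sets.

For part 3, Dirichlet's theorem gives infinitely many $N$ with every $Nw$ within $1/4$ of an integer. For these, $|\theta_N|\ge N/4$. For irrational $w$, equidistribution of $Nw$ modulo 1 shows that $\{N:|\theta_N|\le B\}$ has density zero for each $B$. Part 1 and a diagonal choice of $B$ give the last claim. □

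**Theorem 3.5** *Assume (H), and consider the condition*

$$q^o(w)\left|\nu''(w)-\frac{\tau'''(w)}{3\tau''(w)}\,\nu'(w)\right|\le A_\nu\quad\text{for all }\nu\ne\tau\tag{9}$$

*at a reversal $w$ of an axis $\tau$.*

1. *If (9) holds at every reversal, then $q^N\to q^o$ uniformly and $T_N(q^N)\to T(q^o)$.*
2. *If (9) fails at some reversal $w\in G$, then $\limsup T_N(q^N)>\liminf T_N(q^N)=T(q^o)$.*
3. *If no reversal is rational with even denominator, then $q^N\to q^o$ along a set of $N$ of density one.*

*Proof* If (9) holds, then (2), (7) and (8) give $q^o(w)\le b_w(\zeta)$ for every $\zeta$. So all limits in Theorem 3.3 equal $q^o$.

If (9) fails at $w\in G$, choose a sequence with $\theta_N(w)\to-\mu/(24\kappa)$, and refine it so that all other $\zeta_N$ converge. Then $\zeta(w)=0$ and $q^\zeta(w)\le b_w(0)<q^o(w)$. Since $q^\zeta\le q^o$ and both are continuous, $T(q^\zeta)>T(q^o)$.

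Every limit of the times is at least $T(q^o)$. Along the sequences of Lemma 3.4(3), the limit profile is $q^o$. This gives the remaining claims. □

Condition (9) has a simple meaning. A resonant cell forces axis $\tau$ to pass its reversal with zero jerk, and (9) says that the other axes can supply the acceleration this requires.

**Corollary 3.6** *Let $A_x=1/2$, $A_y=2/75$ and $h\ge1$. For $\beta\in[1/4,2/3]$, consider the planar path*

$$x=u,\qquad y=\frac{(u-\beta)^3}{6}-\frac{u-\beta}{450}.$$

*Then $T_N(q^N)\to T(q^o)$ if and only if $\beta$ is a rational number with odd denominator. Moreover, $T_N(q^N)$ diverges for almost every planar cubic path in a neighborhood of any of these paths.*

*Proof* Put $d=1/15$, so that $A_y=6d^2$. The reversals are $\beta\pm d$. If $\beta$ has odd denominator, so do they, and Lemma 3.4(1) and Theorem 3.3 give convergence.

Otherwise, let $w=\beta+d$, where $\kappa=d$ and $\mu=1$. Take $q=\max(0,4d-|u-w|)$, which vanishes at both endpoints and has $|a_x|\le1/2$. With $u=w+dt$,

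$$\frac{a_y}{d^2}=\begin{cases}4+\frac52t-\frac54t^2,&0<t<4,\\[2pt]4+\frac{11}2t+\frac54t^2,&-4<t<0.\end{cases}$$

Both expressions lie in $[-6,6]$. So $q\in F$ and $q^o(w)\ge4d$.

By Lemma 3.4(1), some subsequence has $\zeta_N(w)\to\zeta$ with $|\zeta-1/24|\le d/2$. Thus $0<\zeta\le3/40$. Here (6) says $|\gamma|\le1$, and (5) gives

$$b_w(\zeta)\le d\,\frac{1/4+12\zeta}{1/6+2\zeta}<4d.\tag{10}$$

By Theorem 3.3, the times do not converge to $T(q^o)$.

For the last claim, the left side of (9) for $\nu=x$ is at least $4/3$, whereas $A_x=1/2$. The function $0.9q$ stays feasible under small changes of the cubic coefficients, so (9) fails throughout a neighborhood. The reversal $w$ has nonzero derivative with respect to the linear coefficient of $y$. Hence $w\in G$ for almost all coefficients, and Theorem 3.5(2) applies. □

### 3.4 The size of the loss

**Theorem 3.7** *Every path satisfying (H) with $m$ reversals has*

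$$\limsup_{N\to\infty}T_N(q^N)\le4\sqrt{m+1}\;T(q^o).$$

*Conversely, for any machine limits and any even $m\ge2$, there is a planar $C^2$ cubic spline satisfying (H), with $m$ reversals, for which*

$$\limsup_{N\to\infty}T_N(q^N)\ge\sqrt{m/12}\;T(q^o).$$

*Proof* Every $q^\zeta$ dominates all feasible profiles that vanish at the reversals. For the upper bound, it suffices to construct a fast profile of this kind.

Rescale the axes so that all $A_\tau=1$. Use Euclidean arc length $s\in[0,L]$ in $\mathbb R^5$, and let $v$ be the optimal speed. The optimal acceleration has norm at most $\sqrt5$, which gives $T(q^o)\ge2\cdot5^{-1/4}\sqrt L$.

Let $D(s)$ be the distance to the nearest reversal or endpoint, and take the squared speed $f=\min(v^2,2D)$. Almost everywhere, its acceleration is either the optimal one, or has tangential part of modulus 1 and normal part at most $\sqrt5$. So $f/\sqrt6$ is feasible. By the Cauchy–Schwarz inequality, $\int(2D)^{-1/2}ds\le2\sqrt{(m+1)L}$. The time of $f/\sqrt6$ is therefore at most

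$$6^{1/4}\left(1+5^{1/4}\sqrt{m+1}\right)T(q^o)\le4\sqrt{m+1}\;T(q^o).$$

For the lower bound, define $g$ on $[-1,2m-1]$ by requiring $g(s)=s^3-s$ on $[-1,1]$, $g'(s)=5-3(s-2)^2$ on $[1,3]$, and $g'$ to have period 4. This is a $C^2$ cubic spline with $m$ reversals. Take $x=\ell s$ and $y=\varepsilon g(s)$, and put $P=2A_x/\ell$.

The $X$-axis constraint is $|q'|\le P$. If first $\ell$ and then $\varepsilon$ are small enough, $P\min(s+1,2m-1-s)$ satisfies all other constraints. It is then $q^o$, and $T(q^o)=4\sqrt{m/P}$.

Use cells of length $1/n$, where

$$n^2=3j^2+3j+1,\qquad (j,n)=(7,13),\ (104,181),\ (1455,2521),\dots$$

This is the Pell equation $(2n)^2-3(2j+1)^2=1$, and the odd powers of $2+\sqrt3$ give infinitely many solutions.

At the two ends of the cell $[j/n,(j+1)/n]$, the values of $g$ are equal. The values of $g'$ are $-(3j+1)/n^2$ and $(3j+2)/n^2$. Let $q_-$ and $q_+$ be the variables at these ends. The rows of $Y$ and $X$ give

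$$(3j+2)^2q_+=(3j+1)^2q_-,\qquad q_--q_+\le P/n.$$

Hence

$$q_-\le P\,\frac{(3j+2)^2}{n(6j+3)}\le P,\tag{11}$$

where the last step uses $n>\sqrt3\,(j+\frac12)$ and $j\ge7$.

The same holds in every period. Each node is within distance 2 of such a node or of an endpoint, so $q_i^N\le3P$ for all $i$. Thus $T_N(q^N)\ge(2m-1/n)/\sqrt{3P}$. Letting $n\to\infty$ gives the claim. □

The amplitude $\varepsilon$ can be arbitrarily small in this construction. An axis that barely moves is enough to cause the loss.

### 3.5 A corrected algorithm

**Algorithm 3.8**

**Input:** A path satisfying (H), the machine limits, and $N$.

**Output:** A feasible profile.

1. Form the program of Section 2.2. Delete the row of $\tau$ on each cell with a reversal of $\tau$ in its interior.
2. Solve the remaining program to obtain $\bar q$.
3. Interpolate $\bar q$ linearly, and divide by the least factor $\lambda\ge1$ that makes the result feasible.

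**Theorem 3.9** *Under (H), for all large $N$,*

$$q^o(u_i)\le\bar q_i\le(1+C/N)\,q^o(u_i)\quad(0\le i\le N),\qquad\lambda\le1+C/N.$$

*Moreover, $T_N(\bar q)\to T(q^o)$.*

*Proof* The remaining rows are still preserved under maxima, so $\bar q$ is the greatest feasible vector. Lemma 3.1(1) gives the left inequality. Lemma 3.1(2) gives the bound on $\lambda$, and then the right inequality because $q^o$ is greatest in $F$. The times converge as in Theorem 3.3. □

## 4 Lower bounds under jerk constraints

The jerk programs of [1] contain the rows (3), so their solutions are at most $q^N$ and inherit its false speed limits. In this section, we show that they have a second source of loss, on paths with no reversal at all.

### 4.1 Formulation of the problem

The discrete jerk constraints of [1] are $|\Lambda_{\tau,i}(q)|\sqrt{q_i}\le J_\tau$ for $0<i<N$, where

$$\Lambda_{\tau,i}(q)=\tau'''_iq_i+\frac32\tau_i''\,\frac{q_{i+1}-q_{i-1}}{2\Delta}+\frac12\tau_i'\,\frac{q_{i+1}-2q_i+q_{i-1}}{\Delta^2}.$$

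At a knot, either one-sided value of $\tau'''$ may be used. There are also boundary constraints of the same form, with $\Lambda=\tau_2'^2q_2/(8\Delta^2\tau_1')$ at node 1 and its mirror image at node $N-1$. They are omitted for an axis at rest near that end. Let $F_N^J$ be the set of vectors satisfying these constraints and those of Section 2.2.

For a reference vector $p\ge0$, let $S(p)$ be the polytope obtained by replacing each jerk constraint with its tangent restriction

$$|\Lambda_{\tau,i}(q)|\le\frac{J_\tau}{\sqrt{p_i}}\left(\frac32-\frac{q_i}{2p_i}\right),\tag{12}$$

or with $q_i=0$ if $p_i=0$. By convexity of $q^{-1/2}$, we have $S(p)\subset F_N^J$. The second program of [1] maximizes $\sum q_i$ over $S(q^N)$.

A *$k$-round run from $p$* is any sequence with $Q^1\in S(p)$ and $Q^{j+1}\in S(Q^j)$ for $j<k$. No objective is prescribed. Since the right side of (12) must be nonnegative,

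$$Q^1\le3p,\qquad Q^k\le3^{k-1}Q^1.\tag{13}$$

**Proposition 4.1** *Let $K\ge1$, and let $q\in F_N^J$ satisfy $q^N\le Kq$. Then $S(q^N)$ contains a vector with time $K^{1/4}T_N(q)$, and $S(K^{-1/3}q^N)$ contains one with time $K^{1/6}T_N(q)$.*

*Proof* Take $(\lambda,p)=(K^{-1/2},q^N)$ or $(K^{-1/3},K^{-1/3}q^N)$. Since $q\le q^N$, we have $\lambda q\le p$. So at $\lambda q$ the right side of (12) is at least $J_\tau/\sqrt{p_i}$. In both cases, when $p_i>0$,

$$|\Lambda_{\tau,i}(\lambda q)|\le\lambda J_\tau\sqrt{K/q_i^N}=J_\tau/\sqrt{p_i}.$$

Hence $\lambda q\in S(p)$, and its time is $\lambda^{-1/2}T_N(q)$. □

### 4.2 A family of test paths

Let the tool tip move along the axis of the rotary table, with $x=y=a=0$, zero origin offset, and $z=s\in[0,L]$. The path in the workpiece frame is straight whatever $c(s)$ is, so $h=V^2$.

Let $\psi$ vanish at 0 together with $\psi'$ and $\psi''$. Let $\psi'''$ have period 4, with values $1,-1,-1,1$ on successive unit intervals. Then $0\le\psi'\le1$ and $|\psi''|\le1$, and both derivatives vanish at multiples of 4.

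Choose an interval $I=[s_0,s_1]\subset(0,L)$ whose length is a multiple of $4\omega$, and a number $\rho>0$. Put $\mu=J_c\rho^{-3/2}$. Define $c(s)=\mu\omega^3\psi((s-s_0)/\omega)$ on $I$, and extend it by constants. This is a monotone $C^2$ cubic spline, and on $I$,

$$|c'''|=\mu,\qquad|c''|\le\mu\omega,\qquad0\le c'\le\mu\omega^2.$$

We take $\omega$ small enough that

$$\mu\omega V^2+\mu\omega^2A_z\le A_c,\qquad\mu\omega^2J_z\le J_c/3,\qquad3\omega A_z\le\rho^{3/2}/V.\tag{14}$$

By the first inequality, $q^o=\min\{2A_zs,\,2A_z(L-s),\,V^2\}$, just as for $c\equiv0$. By Lemma 3.1(1) and the $Z$-axis rows, $q^N$ consists of the nodal values of this function.

**Lemma 4.2** *Under (14), every $q\in S(p)$ satisfies $q_i\le3\rho^{3/2}/\min(\sqrt{p_i},V)$ at all nodes interior to $I$.*

*Proof* Assume $p_i>0$. The $Z$-axis rows bound the first difference quotient by $2A_z$. The $Z$-axis restriction (12) bounds half the second difference quotient by $3J_z/(2\sqrt{p_i})$. The $C$-axis restriction then gives

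$$\mu q_i\le\frac{3(J_c+\mu\omega^2J_z)}{2\sqrt{p_i}}+3\mu\omega A_z\le\frac{2J_c}{\sqrt{p_i}}+\frac{\mu\rho^{3/2}}V.$$

Dividing by $\mu$ proves the lemma. □

### 4.3 The lower bounds

Let $T_J$ denote the optimal time of the continuous problem with jerk bounds and zero acceleration at both ends.

**Theorem 4.3** *Fix the machine limits, a number of rounds $k$, and numbers $0<\varepsilon<1$ and $M>0$. There is a $C^2$ cubic spline with $T_J\le(1+\varepsilon)T(q^o)$ such that, for all large $N$, every $k$-round run from $q^N$ has $T_N(Q^k)\ge M\,T_J$.*

*Proof* Take $\rho=V^2/K$ with $K\ge1$. Center $I$ in $[0,L]$, with length $\varepsilon L/(2\sqrt K)$.

Crossing $I$ at constant speed $\sqrt\rho$ respects all limits and takes time $\varepsilon L/(2V)$. Outside $I$ only the $Z$-axis moves. There we cruise at speed $V$, using four jerk-limited ramps with zero acceleration at their ends. The lengths and durations of these ramps are bounded independently of $K$ and $L$. So for a large $L$, fixed independently of $K$,

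$$T_J\le(1+\varepsilon)L/V\le(1+\varepsilon)T(q^o),$$

and $q^o=V^2$ on $I$.

Lemma 4.2 and (13) give $Q_i^k\le3^kV^2K^{-3/2}$ inside $I$. For large $N$, these nodes alone yield

$$T_N(Q^k)\ge\frac{\varepsilon L}{4V}\,3^{-k/2}K^{1/4}.$$

Choose $K$ large, and then $\omega$ to satisfy (14). □

The next theorem shows that both exponents in Proposition 4.1 are sharp.

**Theorem 4.4** *For every $K\ge1$, there are machine limits, a grid, and two paths with the same $q^N$, each having a vector $q\in F_N^J$ with $q^N\le Kq$, such that the following hold for every $k\ge1$.*

1. *On the second path, every $k$-round run from $q^N$ has $T_N(Q^k)\ge\frac15\,3^{-k/2}K^{1/4}\,T_N(q)$.*
2. *For every reference $p$, on at least one of the two paths every $k$-round run from $p$ has $T_N(Q^k)\ge\frac1{10}\,3^{-k/2}K^{1/6}\,T_N(q)$.*

*Proof* Take $V=A_z=A_c=J_c=1$, $L=4$, $I=[1,3]$ and $\rho=1/K$. Fix any positive integer $n$, and put $\Delta=\omega/n$ and $J_z=2/\Delta$. Since $\mu\omega^2J_z=2\mu\omega n$, (14) holds for small $\omega$.

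The first path has $c\equiv0$, and we take $q=q^N$. The second is the test path, and we take $q=\min(q^N,1/K)$. Both vectors satisfy the acceleration rows by Lemma 3.1(1). Their entries are at most 1 and their slopes at most 2, so they satisfy the $Z$-axis jerk constraints, including the boundary ones. The second vector equals $\rho$ on and near $I$, so it satisfies the $C$-axis jerk constraints. Since $T_N(q^N)\le T(q^o)=5$, their times are at most $5$ and $5\sqrt K$.

There are at least $1/\Delta$ nodes interior to $I$. On the second path, a run from $q^N$ has $Q_i^k\le3^kK^{-3/2}$ at each of them. Thus $T_N(Q^k)\ge3^{-k/2}K^{3/4}$, which proves part 1.

For part 2, suppose that $p_i\le K^{-1/3}$ at half or more of these nodes. On the first path, (13) gives $Q_i^k\le3^kK^{-1/3}$ there, so $T_N(Q^k)\ge\frac123^{-k/2}K^{1/6}$.

Otherwise, $p_i>K^{-1/3}$ at more than half of them. On the second path, Lemma 4.2 and (13) give $Q_i^k\le3^kK^{-4/3}$ there, so $T_N(Q^k)\ge\frac123^{-k/2}K^{2/3}$. Dividing by $5$ and $5\sqrt K$, respectively, finishes the proof. □

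A rule that computes $p$ from $q^N$, $K$ and the machine limits gives the same $p$ on both paths. With any such rule, relinearization needs at least $\frac13\log_3K-O(1)$ rounds to guarantee a constant ratio.

## 5 An illustrative example

### 5.1 Feedrates on several grids

We use the parameters of [1, Section 3.4]: $A_x=A_y=1{,}000$ mm/s², $V=110$ mm/s, chord error 0.05 μm, and sampling period 1 ms. The path, in millimeters, is

$$x=s,\qquad y=10^{-4}(s^3-s),\qquad-13\le s\le13.$$

Since $|y'|\le0.0506$ and $|y''|\le0.0078$, the profile $\min\{2000(13-|s|),\,109.8^2\}$ is feasible. The optimal feedrate near $s=1/\sqrt3$ is therefore at least 109.8 mm/s.

For $N=26n$ with $n$ a solution of the Pell equation, (11) applies with $P=2000$. For $N=364$, substitution shows that the profile above satisfies both reversal rows. Table 1 lists the resulting bounds, which are proved rather than simulated.

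**Table 1** Feedrate of $q^N$ at the left end of the cell containing $1/\sqrt3$

| $N$ | 338 | 364 | 4,706 | 65,546 |
|---|---|---|---|---|
| Feedrate (mm/s) | < 42.6 | ≥ 109.8 | < 41.7 | < 41.7 |

All four grids meet the subdivision criterion of [1, Section 5.3], which asks for at least 300 cells of length at most 0.1 mm.

### 5.2 The choice of $N$

No rule based only on the path length and bounds on its derivatives can avoid resonance. In the family of Corollary 3.6, for every large $N$ we can choose $\beta$ so that $w$ is a cell midpoint. Then $\zeta_N=1/24$, and (4) with the $X$-axis row gives $q_i^N\le3d+o(1)$, while $q^o(u_i)\ge4d-\Delta$. The worst error over this one family thus stays bounded away from zero on all fine grids.

## 6 Conclusion

Under assumption (H), the limit points of the acceleration-limited program of [1] are the optima of the continuous problem with explicit extra speed limits at the reversals. The program need not converge, and its worst limiting loss with $m$ reversals is $\Theta(\sqrt m)$. Deleting one row per reversal gives relative error $O(1/N)$ at the nodes.

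In the case of confined jerk, one tangent linearization at the acceleration-limited profile has worst-case loss $\Theta(K^{1/4})$ when time is minimized over its feasible set. A reference chosen from that profile, $K$ and the machine limits can reduce this to $\Theta(K^{1/6})$ at best. To obtain a constant ratio in a bounded number of rounds, a method must use further information about the path or update its reference differently.
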